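# PROJECTED PSEUDO-MIRROR DESCENT: CONVERGENCE BY COMPLETING A SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Chakraborty, Rajawat, and Koppel that projected pseudo-mirror descent in a Reproducing Kernel Hilbert Space (RKHS) converges linearly in mean to a neighborhood of the optimum. The existing approach absorbs the projection into the search direction, and must then estimate both the correlation and the second moment of that new direction. We need neither estimate. The smoothness bound is a squared distance up to a constant, so one weighted triangle inequality accounts for the whole effect of the projection. This recovers the original constants for every admissible step-size. Leaving the weight free gives convergence on a step-size range more than twice as long, with a radius that is attained in an example.

## 1. INTRODUCTION

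Estimating the intensity of a point process requires fitting a nonnegative function to data [1]. Pseudo-mirror descent [2] does so online in an RKHS by means of *pseudo-gradients* [3], which are directions positively correlated with the gradient. Each sample adds a kernel to the representation. To limit memory, Chakraborty, Rajawat, and Koppel [4] compress each dual iterate by kernel orthogonal matching pursuit (KOMP) [5, 6]. Their main theorem quantifies the resulting loss of accuracy. A journal version [7] extends the method.

Without compression, the analysis is classical. Smoothness bounds the progress of one step, and the Polyak–Łojasiewicz (P-L) inequality [8, 9] turns that bound into a linear recursion; see [10] and [2, Theorem 6].

With compression, [4] introduces a *projected pseudo-gradient*, to which the hypotheses on the original direction must be transferred. General results on biased stochastic gradients require a similar pair of estimates: correlation and second moment in [11], or bias and variance in [12].

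We avoid this transfer by completing the square in the smoothness bound before accounting for compression. The ingredients are known. Friedlander and Schmidt [13, Sec. 2] use the same square for inexact gradient descent with step-size equal to the inverse smoothness constant. Beznosikov et al. [14] show that a suitably scaled, positively correlated estimator approximates the gradient with relative error below one. Weighted triangle inequalities are routine for compressed gradient methods [15]. Our contribution is to combine these into a proof of [4, Theorem 1] in which the projection is estimated only once.

We recall the problem (Sec. 2) and the algorithm (Sec. 3), then state the theorem and a sharper corollary (Sec. 4). Two conventions on which [4] relies are made explicit, and examples show that neither can be dropped (Sec. 5). The Appendix contains the complete proofs, which invoke no result from the works above.

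## 2. PROBLEM FORMULATION

Let $\mathcal H$ be an RKHS with kernel $\kappa$. We identify $\mathcal H$ with its dual, so that the primal and dual norms are both written $\|\cdot\|$. Let $\mathcal H_+$ be the convex cone of nonnegative functions in $\mathcal H$. Given i.i.d. samples $\mathbf x_t$ and a loss $\ell$, put $r_t(f)=\ell(f(\mathbf x_t))$. The risk $R(f)=\mathbb E[r_t(f)]$ is assumed differentiable, and the target is

$$f^\star=\underset{f\in\mathcal H_+}{\arg\min}\;R(f).\tag{1}$$

## 3. ALGORITHM FORMULATION

**Mirror Map** Let $\psi$ be a strongly convex mirror potential with Fenchel conjugate $\psi^*$, and set $R_\psi=R\circ\nabla\psi^*$. The algorithm stores a dual iterate $z_t$ and outputs $f_t=\nabla\psi^*(z_t)$, so $R_\psi(z_t)=R(f_t)$. As in [4, Sec. 3], the iterates $f_t$ lie in $\mathcal H_+$, and the two gradients are identified:

$$G_t:=\nabla R_\psi(z_t)=\nabla R(f_t).\tag{2}$$

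This identification is the first convention. It is stated as an identity in [4], but the chain rule generally contributes a factor $\nabla^2\psi^*(z_t)$. We therefore treat (2) as a standing hypothesis; see also Remark 1.

**Projected Update** Given a pseudo-gradient $g_t$, a step-size $\eta>0$, and a compression budget $\epsilon\ge0$, the algorithm of [4], called SPPPOT, takes a dual step to $\tilde z_{t+1}$. KOMP then compresses $\tilde z_{t+1}$ to $z_{t+1}$, deleting kernels as long as the error stays within budget. Thus

$$\tilde z_{t+1}=z_t-\eta g_t,\qquad \|z_{t+1}-\tilde z_{t+1}\|\le\epsilon .\tag{3}$$

The proof uses no other property of KOMP.

## 4. CONVERGENCE ANALYSIS

Write $\Delta_t=\mathbb E[R(f_t)-R(f^\star)]$ and $\Gamma_t=\mathbb E\|G_t\|^2$. Let $\mathcal F_t$ be the history before step $t$. We keep the numbering of the assumptions in [4] and list only the parts we need.

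**A1.** For some $D>0$,
$$\mathbb E\langle G_t,\mathbb E[g_t\mid\mathcal F_t]\rangle\ge D\,\Gamma_t.\tag{4}$$

**A2.** The minimizer $f^\star$ exists, and $\Delta_0<\infty$.

**A3.** The risk is $\lambda$-strongly convex:
$$R(h)\ge R(f)+\langle\nabla R(f),h-f\rangle+\tfrac\lambda2\|h-f\|^2.\tag{5}$$

**A4.** The function $R_\psi$ is $L_1$-smooth, so that
$$R_\psi(z')\le R_\psi(z)+\langle\nabla R_\psi(z),z'-z\rangle+\tfrac{L_1}2\|z'-z\|^2.\tag{6}$$

**A5.** For some $\sigma\ge0$ and $c\ge1$,
$$\mathbb E\|g_t\|^2\le\sigma^2+c\,\Gamma_t.\tag{7}$$

Since $G_t$ is $\mathcal F_t$-measurable, the left side of (4) equals $\mathbb E\langle G_t,g_t\rangle$. The second convention concerns **A5**. In [4] it is printed for $\nabla r_t$, where it implies (7) for $g_t=\nabla r_t(f_t)$, but it is invoked to bound the projected pseudo-gradient. We accordingly read it as a condition on the direction $g_t$ that the algorithm uses.

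**Theorem 1** ([4, Theorem 1]). *In the setting of Sec. 3, assume **A1–A5**. Fix $\omega_1>\frac1{2D}$ and let $q_1=2\lambda\big(D-\frac1{2\omega_1}\big)$ and $q_2=2\lambda cL_1$. Take $0<\eta<\min\big(\frac1{q_1},\frac{q_1}{q_2}\big)$ and $\epsilon=\alpha\eta$, and put*

$$\rho=q_1\eta-q_2\eta^2,\qquad b=L_1\eta^2\sigma^2+\Big(\frac{\eta\omega_1}2+L_1\eta^2\Big)\alpha^2.\tag{8}$$

*Then, for every $t\ge0$,*

$$\mathbb E[R(f_{t+1})-R(f^\star)]\le(1-\rho)^{t+1}\Delta_0+\frac b\rho,\tag{9}$$

$$\mathbb E\|f_{t+1}-f^\star\|^2\le\frac2\lambda(1-\rho)^{t+1}\Delta_0+\frac{2b}{\lambda\rho}.\tag{10}$$

The step-size condition gives $0<\rho<q_1\eta<1$. Hence (9) and (10) imply the bounds in [4], which have exponent $t$ in place of $t+1$.

**Comparison of Proofs** The approach set up in [4, Sec. 4] works with $\hat g_t=(z_t-z_{t+1})/\eta$. From $\|\hat g_t-g_t\|\le\alpha$, two separate applications of Young's inequality give

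$$\mathbb E\langle G_t,\hat g_t\rangle\ge\Big(D-\frac1{2\omega_1}\Big)\Gamma_t-\frac{\omega_1\alpha^2}2,\qquad \mathbb E\|\hat g_t\|^2\le2(\sigma^2+c\,\Gamma_t+\alpha^2).\tag{11}$$

Substitution into (6) then produces exactly the constants (8). This is our reconstruction, since [4] defers its details to a technical report that we have not consulted. Applying [11, Theorem 4] would require the same two kinds of estimate.

Our proof dispenses with $\hat g_t$ and both estimates in (11). At $z=z_t$, the right side of (6) depends on $z'$ only through its distance to the point $z_t-G_t/L_1$, and compression changes that distance by at most $\epsilon$. Assumptions **A1** and **A5** are then applied as they stand to the uncompressed step. The concluding P-L argument is the classical one.

**Larger Step-Sizes** The second estimate in (11) loses a factor of two even when $\epsilon=0$. Our one-step bound has no such loss, so it also yields the following.

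**Corollary 2.** *In the setting of Sec. 3, assume **A1–A5**. Let $0<\eta<2D/(cL_1)$ and $\epsilon=\alpha\eta$, so that $\theta:=1-2DL_1\eta+cL_1^2\eta^2<1$. For any $s>0$ with $(1+s)\theta<1$, put*

$$\rho_s=\min\Big\{1,\frac\lambda{L_1}\big(1-(1+s)\theta\big)\Big\},\qquad b_s=\frac{(1+s)L_1\eta^2}2\Big(\sigma^2+\frac{\alpha^2}s\Big).\tag{12}$$

*Then (9) and (10) hold with $(\rho_s,b_s)$ in place of $(\rho,b)$.*

By comparison, Theorem 1 requires $\eta<q_1/q_2<D/(cL_1)$.

**Remark 1.** (General mirror maps) If (2) fails, define $G_t=\nabla R_\psi(z_t)$, impose **A1** and **A5** for this gradient, and assume in addition the P-L bound $\Gamma_t\ge2\lambda\Delta_t$. Both results then hold with the same proofs, because the second equality in (2) is used only to derive that bound.

## 5. EXAMPLES

Throughout this section $\kappa\equiv1$, so $\mathcal H=\mathbb R$. We take $r_t(f)=R(f)=\frac12(f-a)^2$ with $a>0$, and the constants $\lambda=L_1=D=c=1$ and $\sigma=0$.

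**The Radius Is Attained** Let $\psi(f)=f^2/2$, $g_t=f_t-a$, $a=\alpha$, $f_0=0$, and $0<\eta<1$. Then $\tilde z_1=\eta\alpha=\epsilon$, so KOMP deletes the only kernel and returns $0$. Consequently $f_t=0$ and $\Delta_t=\alpha^2/2$ for all $t$. In Corollary 2 we have $\theta=(1-\eta)^2$. The choice $s=\eta/(1-\eta)$ gives $\rho_s=\eta$ and $b_s=\eta\alpha^2/2$, so the radius $b_s/\rho_s$ is exactly $\alpha^2/2$.

**Both Conventions Are Needed** Let $a=1$, $f_0=3/2$, $\epsilon=0$, $\omega_1=1$, and $\eta=1/4$. Then $q_1=1$, $q_2=2$, $\rho=1/8$, and $b=0$. The conclusion in [4] would read $\Delta_{t+1}\le(7/8)^t\Delta_0$.

(i) Take $\psi(f)=4f^2$ and $g_t=f_t-1$. Assumptions **A1–A5** hold, but (2) fails. Since $z_t=8f_t$, we get $f_{t+1}-1=\frac{31}{32}(f_t-1)$. As $(31/32)^2>7/8$, the conclusion fails for large $t$.

(ii) Take $\psi(f)=f^2/2$ and $g_t=8(f_t-1)$. Now (2) and **A1–A4** hold, and $\nabla r_t$ is unbiased with zero variance, but (7) fails. The iterates alternate between $3/2$ and $1/2$. Thus $\Delta_t=1/8$ for all $t$, and the conclusion fails again.

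## 6. CONCLUSION

We proved the convergence theorem for projected pseudo-mirror descent with its original constants, under the conventions its analysis relies on. Writing the smoothness bound as a squared distance removes the projected pseudo-gradient and its two moment estimates. The same computation covers a longer range of step-sizes, and it applies to any compression rule with bounded error in the Hilbert norm.

## APPENDIX: PROOFS

**Proof of Theorem 1.** Fix $t$, and write $L=L_1$ and $p=z_t-G_t/L$. Define

$$Q(z):=\langle G_t,z-z_t\rangle+\frac L2\|z-z_t\|^2=\frac L2\|z-p\|^2-\frac{\|G_t\|^2}{2L}.$$

For any $s>0$, the budget in (3) gives

$$\|z_{t+1}-p\|^2\le\big(\|\tilde z_{t+1}-p\|+\epsilon\big)^2\le(1+s)\|\tilde z_{t+1}-p\|^2+\Big(1+\frac1s\Big)\epsilon^2 .$$

By (6) and the second expression for $Q$,

$$R(f_{t+1})-R(f_t)\le Q(z_{t+1})\le(1+s)\,Q(\tilde z_{t+1})+\frac{s\|G_t\|^2}{2L}+\Big(1+\frac1s\Big)\frac{L\epsilon^2}2 .$$

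The first expression gives $Q(\tilde z_{t+1})=-\eta\langle G_t,g_t\rangle+\frac{L\eta^2}2\|g_t\|^2$. Taking expectations and using **A1** and **A5**, we obtain

$$\Delta_{t+1}-\Delta_t\le(1+s)\Big[-\eta D\,\Gamma_t+\frac{L\eta^2}2(\sigma^2+c\,\Gamma_t)\Big]+\frac{s\,\Gamma_t}{2L}+\Big(1+\frac1s\Big)\frac{L\epsilon^2}2.\tag{13}$$

Choose $s=L\eta/(\omega_1+L\eta)$, which makes the last term equal to $(\eta\omega_1/2+L\eta^2)\alpha^2$. We have $s/(2L)\le\eta/(2\omega_1)$. Using $1+s\ge1$ on the negative term in the bracket and $1+s\le2$ on the positive term,

$$\Delta_{t+1}-\Delta_t\le-\Big(\eta D-\frac\eta{2\omega_1}-cL\eta^2\Big)\Gamma_t+b=-\frac\rho{2\lambda}\Gamma_t+b.\tag{14}$$

Strong convexity supplies the two standard bounds

$$\frac\lambda2\|f_t-f^\star\|^2\le R(f_t)-R(f^\star)\le\frac{\|G_t\|^2}{2\lambda}.\tag{15}$$

For the left one, take $(f,h)=(f^\star,f_t)$ in (5). The inner product is nonnegative because $f^\star$ minimizes $R$ over the convex set $\mathcal H_+$, which contains $f_t$. For the right one, take $(f,h)=(f_t,f^\star)$ and use (2) with $\langle G_t,u\rangle+\frac\lambda2\|u\|^2\ge-\|G_t\|^2/(2\lambda)$.

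The right bound gives $\Gamma_t\ge2\lambda\Delta_t$, so (14) implies

$$\Delta_{t+1}-\frac b\rho\le(1-\rho)\Big(\Delta_t-\frac b\rho\Big).$$

Since $0<\rho\le1$ and $b\ge0$, iteration proves (9). The left bound in (15), applied at time $t+1$, then gives (10).

All expectations above are finite, by induction from **A2**. Indeed, $R$ is bounded below by strong convexity, and (6) at $z'=p$ gives $\|G_t\|^2\le2L\,(R(f_t)-\inf R)$. Thus $\Delta_t<\infty$ implies $\Gamma_t<\infty$, and then (7) and (13) give $\Delta_{t+1}<\infty$. ∎

**Proof of Corollary 2.** Inequality (13) holds for all $\eta,s>0$. Collecting terms, it reads

$$\Delta_{t+1}-\Delta_t\le-\frac{1-(1+s)\theta}{2L}\,\Gamma_t+b_s\le-\frac{\rho_s}{2\lambda}\Gamma_t+b_s .$$

This is (14) with $(\rho_s,b_s)$ in place of $(\rho,b)$, and the rest of the argument is unchanged. ∎
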